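\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\begin{document}

\title{The number of efficient cost vectors in single machine scheduling with the maximum tardiness cost under scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with scheduling $n$ jobs on a single machine under $K$ scenarios, each of which specifies processing times, due dates and weights. The maximum weighted tardiness under each scenario gives a schedule a vector of $K$ costs. We ask how many of these vectors can be efficient (Pareto optimal). For fixed $K$ and large $n$, the worst-case number is shown to be $n^{(1+o(1))K\ln K}$, where $o(1)$ tends to zero as $K$ grows. The upper bound allows precedence constraints, and the lower bound needs neither these nor job weights. The factor $\ln K$ disappears when the processing times are deterministic. An algorithm with the same asymptotic exponent lists all efficient vectors, and hence minimizes the Ordered Weighted Averaging (OWA) criterion. For positive OWA weights, any improvement of this exponent by a constant factor would also improve the exponent of exhaustive search for cliques in 3-uniform hypergraphs.
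\end{abstract}

\section{Introduction}

A schedule must often be fixed before the job parameters are known. If their possible realizations are given as a list of $K$ \emph{scenarios}, then each schedule has $K$ costs, and some criterion is needed to compare schedules. The maximum, the average, the median and, more generally, the OWA operator of Yager~\cite{YA88} are all nondecreasing in each cost. Every such criterion attains its minimum at an \emph{efficient} cost vector, that is, one which cannot be improved under one scenario without being worsened under another. The number of efficient vectors thus measures how large a choice the uncertainty leaves to the decision maker.

We study this number for the maximum weighted tardiness cost. The deterministic problem is solved by the algorithm of Lawler~\cite{LA73}. Aloulou and Della Croce~\cite{AC08} solved special cases of the minmax version, and Kasperski and Zieli\'nski~\cite{KZ14} introduced the OWA version. They proved it strongly NP-hard when $K$ is a part of the input. For the Hurwicz criterion they traced the breakpoints of a two-dimensional trade-off curve. For constant $K$ they tried all integer vectors of cost bounds, which takes $O(f_{\max}^K Kn^2)$ time, where $f_{\max}$ bounds the costs. They left open whether the bounded case is polynomial. In~\cite{KZ17} they obtained the same running time, and approximation schemes, for several stochastic criteria. The closest work on counting is that of Hoogeveen~\cite{HO91,HO96}, who studied Pareto optimal points of several maximum cost criteria. His penalty functions are more general than ours, but all his criteria share the same processing times.

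The two algorithms of~\cite{KZ14} suggest a question which, to our knowledge, has not been considered: how many of the $f_{\max}^K$ vectors can be efficient? When the processing times vary between scenarios, each scenario has its own time axis, and this turns out to change the answer. Write $H_K=1+\frac12+\dots+\frac1K$. We prove the following for fixed $K$.
\begin{itemize}
\item There are $O(n^{K(H_K+2)})$ efficient vectors. They can be listed within this time bound, multiplied by a polynomial in the input length (Theorems~\ref{thmup} and~\ref{thmalg}). In particular, the bounded case is polynomial.
\item For large $K$, there are instances with unit weights and no precedence constraints which have $\Omega(n^{(1-O(1/\ln\ln K))K\ln K})$ efficient vectors (Theorem~\ref{thmlow}). With deterministic processing times there are only $O(n^{2K})$ (Observation~\ref{obsdet}).
\item For large $K$ and any positive OWA weights, instances with $O(M^3)$ jobs encode the search for a clique of size $(3-o(1))K\ln K$ in a 3-uniform hypergraph with $M$ vertices (Theorem~\ref{thmhard}).
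\end{itemize}
The first two results determine the exponent asymptotically, including its leading constant, and use no complexity assumption. The third is a reduction. It indicates that finding one optimal schedule is not substantially easier than listing all efficient vectors.

Several tools come from earlier work. Descriptions of a search region by orthants, and their incremental updating, are standard in multiobjective optimization~\cite{KLV15}. In general $m$ orthants in $\mathbb{R}^K$ can create $\Theta(m^{\lfloor K/2\rfloor})$ corners~\cite{KRSV08}, which here would give only $n^{O(K^2)}$. We improve this by analyzing a $k$-d tree~\cite{BE75} built on the efficient vectors. In the lower bound, decreasing functions are simulated by increasing ones on inputs with a known sum. This is the idea of Berkowitz for slice functions (see~\cite{VA86}, and~\cite{RO97} for real-valued gates). The reduction also uses a simple batch code~\cite{IKOS04}.

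Section~\ref{secform} defines the problem and recalls Lawler's rule. Section~\ref{seclow} contains the negative results, and Section~\ref{secup} contains the upper bounds and the algorithm.

\section{Problem formulation}
\label{secform}

We follow the notation of~\cite{KZ14}, with $[K]=\{1,\dots,K\}$ and $[x]^+=\max\{0,x\}$. The jobs form the set $J=[n]$, which may be partially ordered by precedence constraints. A \emph{schedule} $\pi$ is a permutation of $J$ which respects them. Under scenario $S_i$, $i\in[K]$, job $j$ has processing time $p_j(S_i)$, due date $d_j(S_i)$ and weight $w_j(S_i)$. All of these are nonnegative integers. For $D\subseteq J$ and $j\in J$ put
\[
p(D,S_i)=\sum_{l\in D}p_l(S_i),\qquad F_{ij}(D)=w_j(S_i)\,[p(D,S_i)-d_j(S_i)]^+ .
\]
Let $pred(\pi,j)$ consist of $j$ and the jobs before it in $\pi$. The cost of $\pi$ under $S_i$ is
\begin{equation}
\label{eqcost}
f(\pi,S_i)=\max_{j\in J}F_{ij}(pred(\pi,j)),
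\end{equation}
and $f(\pi)=(f(\pi,S_1),\dots,f(\pi,S_K))$ is its \emph{cost vector}. This model is denoted by $1|prec|\max w_jT_j$. With unit weights we write $1|prec|T_{\max}$, and if there are also no precedence constraints, $1||T_{\max}$.

Given nonnegative rational numbers $v_1,\dots,v_K$ with sum~1, the \textsc{Min-Owa} problem asks for a schedule minimizing the sum over $i$ of $v_i$ times the $i$th largest cost. The case $v_i=1/K$ is called \textsc{Min-Average}.

Vectors are compared componentwise. A vector $t$ is \emph{attainable} if $f(\pi)\le t$ for some $\pi$. The minimal attainable vectors are cost vectors, and we call them \emph{efficient}. Let $\Phi(n,K)$ be the largest number of efficient vectors in an instance of $1|prec|\max w_jT_j$ with at most $n$ jobs and $K$ scenarios. In bounds stated for fixed $K$, the hidden multiplicative constants may depend on $K$.

Attainability can be checked by building a schedule from its end~\cite{LA73}. Call $j\in D$ \emph{removable from $D$ at $t$} if $j$ has no successor in $D$ and $F_{ij}(D)\le t_i$ for all $i$. This rule is \emph{monotone}: a job removable from $D$ is removable from each subset of $D$ which contains it. A \emph{run} of a rule starts with $D=J$ and deletes removable jobs, one at a time and in any order, for as long as possible. A nonempty set with no removable job is \emph{blocking}.

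\begin{lem}
\label{lemrun}
Every run of a monotone rule ends with the union of all blocking sets. A vector $t$ is attainable if and only if no set is blocking at $t$.
\end{lem}
\begin{proof}
No job of a blocking set is ever deleted, because the first such job would be removable from this set. The final set is empty or blocking, so the first claim follows. Read backwards, the schedules with $f(\pi)\le t$ are exactly the runs at $t$ which delete all jobs.
\end{proof}

The lemma remains true if the functions $F_{ij}$ in~(\ref{eqcost}) are replaced by any nondecreasing set functions.

\section{The lower bounds}
\label{seclow}

All instances in this section belong to $1||T_{\max}$. We first show that a run can carry out a simple computation on $t$, provided that the computation uses each scenario at most once. We then store about $K\ln K$ independent digits in the $K$ coordinates of $t$, in such a way that each digit can be recovered under this restriction. This yields many efficient vectors, and afterwards the hardness result. We identify scenarios with their indices.

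\subsection{Tests}
\label{sectests}

A \emph{test} is a sequence of \emph{steps} $s=1,\dots,l$ on pairwise distinct scenarios $k_1,\dots,k_l$. Step $s$ has a \emph{unit} $q_s$ and a \emph{range} $m_s$, both positive integers. For an integer vector $t$ its \emph{output} is
\begin{equation}
\label{eqstep}
y_s=\min\left\{m_s,\left[\left\lfloor\frac{t_{k_s}+\beta_s+\sum_{s'<s}\psi_{ss'}(y_{s'})}{q_s}\right\rfloor\right]^+\right\}.
\end{equation}
Here $\beta_s$ is an integer, and each $\psi_{ss'}$ is a nondecreasing integer function on $\{0,\dots,m_{s'}\}$ with $\psi_{ss'}(0)=0$. The quantity added to $t_{k_s}$ is the \emph{correction} of the step. The last step has range~1, and $t$ \emph{passes} the test if $y_l=1$. The \emph{size} of the test is $\sum_s m_s$.

\begin{lem}
\label{lemtest}
Let $B$ be a positive integer, and let a list of tests of total size $n$ be given. There is an instance of $1||T_{\max}$ with $n$ jobs in which a vector $t\in\{0,\dots,B\}^K$ is attainable if and only if it passes all the tests.
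\end{lem}
\begin{proof}
Choose an integer $\Lambda$ larger than $B+m_sq_s+|\beta_s|$ for all steps of all tests. For step $s$ of the $a$th test create the jobs $(a,s,h)$, $h\in[m_s]$. The only job of the last step is called the \emph{gate} of the test, and its processing time is $\Lambda$ under every scenario. Any other job $(a,s,h)$ has processing time $\psi_{s's}(h)-\psi_{s's}(h-1)$ under scenario $k_{s'}$, for each later step $s'$ of this test, and 0 under the remaining scenarios.

Let $P^a_i$ be the total processing time under $S_i$ of the jobs of tests $a,a+1,\dots$. The due date of $(a,s,h)$ under scenario $k_s$ is
\[
P^a_{k_s}+\beta_s-hq_s,
\]
which is nonnegative since $P^a_{k_s}\ge\Lambda$. Under any other scenario $i$ its due date is $P^1_i$, so it is never late there.

Consider a run at $t$ which has so far deleted exactly the jobs of the first $a-1$ tests. While the gate of test $a$ is present, no job of a later test can be deleted, as the first such job would be more than $B$ units late. Suppose that a set $A$ of jobs of test $a$ has also been deleted. Then $(a,s,h)$ is removable if and only if
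\begin{equation}
\label{eqrem}
hq_s\le t_{k_s}+\beta_s+p(A,S_{k_s}).
\end{equation}
If $A$ does not contain the gate and consists of jobs $(a,s',h')$ with $h'\le y_{s'}$, then
\[
p(A,S_{k_s})\le\sum_{s'<s}\psi_{ss'}(y_{s'}),
\]
with equality when $A$ contains all such jobs with $s'<s$. Here we use the fact that the steps are on distinct scenarios. By induction, up to and including the deletion of the gate, only jobs $(a,s,h)$ with $h\le y_s$ can be deleted. Moreover, all of them can be deleted in the order of increasing $s$.

Hence the gate can be deleted if and only if $t$ passes test $a$. After its deletion, (\ref{eqrem}) holds for all remaining jobs of this test, and we delete them next. Induction on $a$ and Lemma~\ref{lemrun} complete the proof.
\end{proof}

We will also need corrections which are not monotone. A \emph{block} is a set of steps together with an integer, called its \emph{total}. The block is \emph{balanced} at $t$ if the outputs of its steps sum to the total.

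\begin{obs}
\label{obsblock}
Let $\beta$ be an integer and let $\chi_s$ be arbitrary integer functions, where $s$ ranges over the steps of some disjoint blocks. A later step can be given a correction which equals $\beta+\sum_s\chi_s(y_s)$ whenever these blocks are balanced.
\end{obs}
\begin{proof}
Let $T$ be the sum of the totals. Choose an integer $c$ such that all functions $\chi_s(y)+cy$ are nondecreasing. The expression $\beta-cT+\sum_s(\chi_s(y_s)+cy_s)$ has the form required in~(\ref{eqstep}), once its constant terms are collected.
\end{proof}

Whenever we prescribe a nonmonotone correction below, we mean the one supplied by Observation~\ref{obsblock}.

\subsection{Groups and windows}
\label{secdesign}

We now construct a set $V$ of scenarios and a sequence of \emph{rounds} $r=1,\dots,R$. In each round, $V$ is partitioned into \emph{groups}, and each group will store one digit. Each round also has a family of \emph{windows}. A window $\omega$ consists of two disjoint sets $Q_\omega,U_\omega\subseteq V$, and the following conditions hold.
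\begin{enumerate}
\item[(W1)] The sets $Q_\omega$ of one round partition $V$.
\item[(W2)] The set $Q_\omega\cup U_\omega$ is a union of groups of the round of $\omega$, and each of these groups has exactly one member in $Q_\omega$.
\item[(W3)] Each window $\omega$ of a round $r>1$ has a \emph{parent} $\omega'$ in round $r-1$, with $Q_\omega\cup U_\omega=U_{\omega'}$.
\end{enumerate}
Informally, a test uses up the scenarios of $Q_\omega$ in order to learn the current digits of the scenarios of $U_\omega$, which remain unused.

Fix integers $b\ge3$ and $\delta\ge1$. A \emph{component} consists of the $b^\delta(b-1)!$ tuples $(c_1,\dots,c_\delta,\tau)$, where $c_e\in[b]$ and $\tau$ is a permutation of $[b-1]$. For a given $e$, we identify the pair $(c_e,\tau)$ with the permutation $\sigma=(\sigma_1,\dots,\sigma_b)$ of $[b]$ which has $\sigma_1=c_e$ and the remaining entries in the relative order $\tau$.

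The rounds are the pairs $(e,\ell)$ with $e\in[\delta]$ and $2\le\ell\le b$. They are ordered by increasing $e$ and, for equal $e$, by decreasing $\ell$. In round $(e,\ell)$ two tuples are in the same group if they agree in $c_{e'}$ for all $e'\ne e$, and their permutations $\sigma$ differ by a cyclic shift of the first $\ell$ entries. This round has one window for each $(z_1,\dots,z_e)\in[b]^e$, namely
\begin{align*}
Q&=\{\text{tuples with } c_{e'}=z_{e'} \text{ for all } e'<e \text{ and } z_e=\sigma_\ell\},\\
U&=\{\text{tuples with } c_{e'}=z_{e'} \text{ for all } e'<e \text{ and } z_e\in\{\sigma_1,\dots,\sigma_{\ell-1}\}\}.
\end{align*}
Condition (W1) is clear. Condition (W2) holds because exactly one cyclic shift brings $z_e$ to position $\ell$. If $\ell<b$, then the parent is the window $(z_1,\dots,z_e)$ of round $(e,\ell+1)$. If $\ell=b$ and $e>1$, then it is the window $(z_1,\dots,z_{e-1})$ of round $(e-1,2)$. So (W3) holds as well.

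A component has $(b-1)\sum_{e=1}^{\delta}b^e=b^{\delta+1}-b$ windows. We allot to it
\[
K_0=b^\delta\bigl((b-1)!+b\bigr)
\]
scenarios: one for each tuple, one for each window $\omega$ (also denoted by $\omega$), and $b$ \emph{spare} ones.

Given a sufficiently large $K$, put $b=\lfloor\sqrt{\ln K}\rfloor$. Let $\delta$ be the largest integer with $b^2K_0\le K$, and put $\mu=\lfloor\sqrt{K/K_0}\rfloor\ge b$. We take $\mu^2$ disjoint components with common rounds, and let $V$ be the set of all their tuples. Any scenarios left over are spare too.

Let $G$ be the number of groups in all rounds together. The groups of round $(e,\ell)$ have $\ell$ members, so $G=|V|\,\delta\,(H_b-1)$. By the choice of the parameters,
\[
|V|=(1-O(1/b))K,\qquad \delta\ln b=\ln K-O(b\ln b),\qquad \ln b-1\le H_b-1\le\ln b .
\]
Consequently,
\begin{equation}
\label{eqG}
G=\left(1-O\left(\frac1{\ln\ln K}\right)\right)K\ln K .
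\end{equation}

\subsection{Instances with many efficient vectors}

Let $N\ge2$ be an integer, and put
\[
Z=|V|(N-1)+1,\qquad q_r=Z^{R-r}\ \ (r\in[R]),\qquad B=Z^R-1 .
\]
In this subsection $t$ is a nonnegative integer vector with $\sum_i t_i\le B$. For $k\in V$ write $t_k=\sum_r q_rx_{r,k}$ with $0\le x_{r,k}<Z$. For a window $\omega$ of round $r$ put $x_\omega=\lfloor t_\omega/q_r\rfloor$. Round $r$ is \emph{correct} if
\begin{enumerate}
\item[(C1)] $x_\omega+\sum_{k\in Q_\omega}x_{r,k}=|Q_\omega|(N-1)$ for each window $\omega$ of round $r$, and
\item[(C2)] $x_{r,k}$ is constant on each group of round $r$.
\end{enumerate}
The constant in (C2) is the \emph{digit} of the group. We call $t$ \emph{well formed} if all rounds are correct.

Let $X_r$ be the sum of the left-hand sides in (C1) over the windows of round $r$. By (W1), the right-hand sides sum to $Z-1$, and
\begin{equation}
\label{eqbudget}
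\sum_{r\in[R]}q_rX_r\le\sum_{i\in[K]}t_i\le B=\sum_{r\in[R]}q_r(Z-1).
\end{equation}
So a well-formed vector has coordinate sum exactly $B$ and is zero on the spare scenarios. Moreover, every assignment of digits from $\{0,\dots,N-1\}$ to the $G$ groups occurs in a well-formed vector. It suffices to determine $x_\omega\ge0$ from (C1) and to put $t_\omega=q_rx_\omega$.

Let $\omega$ be a window of round $r$, and let $\omega_1,\dots,\omega_r=\omega$ be its chain of ancestors. The \emph{reading of $\omega$} is a sequence of $r$ blocks. The $\rho$th block has one step on each $k\in Q_{\omega_\rho}$, followed by a step on scenario $\omega_\rho$. Its steps have unit $q_\rho$ and range $Z-1$, and its total is $|Q_{\omega_\rho}|(N-1)$.

For $k\in U_{\omega_\rho}$, the group of $k$ in round $\rho$ has a unique member in $Q_{\omega_\rho}$. Let $y(\rho,k)$ denote the output of the step on this member. The step on $\omega_\rho$ has correction~0, and the step on $k\in Q_{\omega_\rho}$ has correction
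\[
-\sum_{\rho'<\rho}q_{\rho'}\,y(\rho',k).
\]
By (W3) this is well defined, and the sets $Q_{\omega_1},\dots,Q_{\omega_r},U_\omega$ are pairwise disjoint. Hence the reading uses distinct scenarios. They all belong to one component, and none is in $U_\omega$.

\begin{lem}
\label{lemread}
Let $\omega$ be a window of round $r$, and let rounds $1,\dots,r-1$ be correct. In the reading of $\omega$, the step on $k\in Q_{\omega_\rho}$ outputs $x_{\rho,k}$ for each $\rho\le r$, and the first $r-1$ blocks are balanced. If round $r$ satisfies {\rm(C1)}, then the last block is balanced too.
\end{lem}
\begin{proof}
We use induction on $\rho$. The earlier blocks are balanced, and (C2) gives $y(\rho',k)=x_{\rho',k}$ for $\rho'<\rho$. So the correction cancels the first $\rho-1$ digits of $t_k$, and the output is $x_{\rho,k}$. If round $\rho$ satisfies (C1), then $x_{\omega_\rho}\le Z-1$. The step on $\omega_\rho$ then outputs $x_{\omega_\rho}$, and the block is balanced.
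\end{proof}

\begin{lem}
\label{lemwell}
For fixed $K$, there is a list of tests of total size $O(N)$ such that a nonnegative integer vector with coordinate sum at most $B$ passes all of them if and only if it is well formed.
\end{lem}
\begin{proof}
For each window $\omega$, say of round $r$, we use tests of two kinds.

The test $\mathcal T(\omega)$ is the reading of $\omega$, except that the last step, on scenario $\omega$, has range~1 and the monotone correction
\[
q_r\Bigl(1-|Q_\omega|(N-1)+\text{the sum of the outputs on }Q_\omega\Bigr).
\]
If the rounds before $r$ are correct, then by Lemma~\ref{lemread} this test is passed if and only if
\begin{equation}
\label{eqtestA}
x_\omega+\sum_{k\in Q_\omega}x_{r,k}\ge|Q_\omega|(N-1).
\end{equation}

For each $k\in U_\omega$, the test $\mathcal T(\omega,k)$ is the reading of $\omega$ followed by a step on $k$ with unit $q_r$, range~1 and correction $q_r-\sum_{\rho\le r}q_\rho\,y(\rho,k)$. Let $k'$ be the member of $Q_\omega$ in the group of $k$ in round $r$. If the rounds before $r$ are correct and round $r$ satisfies (C1), then this test is passed if and only if
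\begin{equation}
\label{eqtestB}
x_{r,k}\ge x_{r,k'}.
\end{equation}

It follows that a well-formed vector passes all the tests. Conversely, suppose that $t$ passes all the tests and that rounds $1,\dots,r-1$ are correct. Then $X_1=\dots=X_{r-1}=Z-1$. If $X_r\ge Z$, then the left-hand side of~(\ref{eqbudget}) is at least $Z^R>B$. Thus $X_r\le Z-1$, so all inequalities~(\ref{eqtestA}) of round $r$ are equalities, and (C1) holds.

Now let $k\ne k'$ be in one group of round $r$. By (W1) and (W2), there is a window of this round with $k'\in Q_\omega$ and $k\in U_\omega$, so~(\ref{eqtestB}) holds. Exchanging $k$ and $k'$ gives (C2). By induction, all rounds are correct.

The number of steps depends only on $K$, and each range is at most $Z-1=O(N)$.
\end{proof}

\begin{thm}
\label{thmlow}
For every sufficiently large fixed $K$, there are instances of $1||T_{\max}$ with $K$ scenarios and at most $n$ jobs which have $\Omega(n^G)$ efficient vectors, where $G=(1-O(1/\ln\ln K))K\ln K$.
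\end{thm}
\begin{proof}
Apply Lemma~\ref{lemtest} to the tests of Lemma~\ref{lemwell}. The instance has $O(N)$ jobs, so we can take $N=\Omega(n)$. Its attainable integer vectors with coordinate sum at most $B$ are exactly the well-formed ones, and each of them has sum $B$. Since cost vectors are integral, every well-formed vector is efficient. There are at least $N^G$ such vectors, and~(\ref{eqG}) applies.
\end{proof}

\subsection{Hardness of the problem}

A \emph{$k$-clique} in a 3-uniform hypergraph is a set of $k$ vertices all of whose three-element subsets are edges. For $k\ge3$, the $k$-cliques of a graph are the $k$-cliques of the hypergraph of its triangles.

\begin{thm}
\label{thmhard}
For every sufficiently large $K$ there is an integer $\kappa=(3-o(1))K\ln K$ with the following property. Fix positive OWA weights $v_1,\dots,v_K$ and an integer $k$ with $3\le k\le\kappa$. Deciding whether a 3-uniform hypergraph with $M$ vertices has a $k$-clique reduces to one instance of \textsc{Min-Owa}~$1||T_{\max}$ with these weights, $K$ scenarios, $O(M^3)$ jobs and length $O(M^3\log M)$. The reduction takes $O(M^c)$ time, where $c$ does not depend on $K$.
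\end{thm}
\begin{proof}
Put $N=M^3$ and start with the tests of Lemma~\ref{lemwell}. We will add further tests, whose behavior matters only for well-formed vectors. On such vectors all blocks of all readings are balanced. By (W1), the digit of any group is an output of some reading, and readings in different components can be concatenated.

The spare scenarios, where $t$ is zero, serve for arithmetic. Let $u=\sum_s\chi_s(y_s)$ be a function of the outputs of earlier balanced blocks, with values in $\{0,\dots,m\}$. Take two steps on unused spare scenarios, with unit~1, range $m$, and corrections $u$ and $m-u$. They output $u$ and $m-u$, so they form a balanced block with total $m$. We say that this block \emph{stores} $u$. Any condition on a stored number can be checked by a last step on another spare scenario, with unit~1 and with the indicator function of the condition as its correction. Each test below uses at most nine spare scenarios, and at least $b\mu^2\ge9$ are available.

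Arrange the components in a $\mu\times\mu$ grid. Corresponding groups of the components then give a $\mu\times\mu$ array of digits, and there are $G/\mu^2$ such arrays. For each row and each column of each array, add a test which reads its digits, stores their sum, and checks that the sum is divisible by $N$. Any choice of residues modulo $N$ in the first $\mu-1$ rows and columns extends to an array which satisfies these conditions. We call the three base-$M$ digits of each of these free residues \emph{slots}. Each slot names a vertex, and the number of slots is
\[
\kappa=3G(1-1/\mu)^2=(3-o(1))K\ln K .
\]

A residue can be recovered from its own component, from the other components of its row, or from the other components of its column. We claim that the residues containing any three slots can be recovered from three pairwise disjoint sets of components. If the slots lie in different components, we read them directly. If all lie in one component, we use this component, the rest of its row and the rest of its column. If exactly two lie in one component, we read one of them and the third slot directly. For the remaining one we use the rest of its row or of its column, whichever avoids the component of the third slot.

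Select $k$ slots and add the following test for each three of them. Read the required digits in the three disjoint sets of components, and store their three sums $u_1,u_2,u_3$. The vertex $a_i\in\{0,\dots,M-1\}$ named by the $i$th slot is a function of $u_i$. So we can also store $a_1+Ma_2+M^2a_3<N$, and check that $\{a_1,a_2,a_3\}$ is an edge.

Some well-formed vector passes all the added tests if and only if the hypergraph has a $k$-clique. All ranges are $O(N)$, and the number of steps is bounded in terms of $K$. Thus Lemma~\ref{lemtest} gives an instance with $O(M^3)$ jobs in which $\min_\pi\sum_if(\pi,S_i)\le B$ if and only if there is a $k$-clique. For fixed $K$ all numbers in it are polynomial in $M$, and they are given by explicit formulas. This proves the theorem for \textsc{Min-Average}.

For general positive weights, choose positive integers $\gamma_i$ such that $v_i\gamma_i=\gamma$ does not depend on $i$. Multiply all processing times and due dates under $S_i$ by $\gamma_i$. Let $P$ exceed the resulting total processing time under every scenario. Add a job with processing time $(K-i)P$ and due date~0 under $S_i$.

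Moving this job to the front increases no cost, since the jobs which it overtakes finish no later than it did before. If it is followed by $\pi$, then the cost under $S_i$ is $(K-i)P+\gamma_if(\pi,S_i)$. These costs decrease with $i$. Hence their OWA equals a constant plus $\gamma\sum_if(\pi,S_i)$.
\end{proof}

\begin{cor}
\label{corhard}
Let $L$ denote the length of the input.
\begin{enumerate}
\item[(i)] \textsc{Min-Average}~$1||T_{\max}$ is W[1]-hard with the parameter $K$.
\item[(ii)] Let $\alpha>0$. Suppose that for infinitely many $K$ there are positive weights $v_1,\dots,v_K$ for which \textsc{Min-Owa}~$1||T_{\max}$ is solvable in $O(L^{\alpha K\ln K})$ time. Then for every $\epsilon>0$ there are infinitely many $k$ for which $k$-cliques in 3-uniform hypergraphs, and hence in graphs, can be detected in $O(M^{(\alpha+\epsilon)k})$ time.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), recall that the clique problem in graphs is W[1]-hard~\cite{DF95}, and choose $K$ with $\kappa\ge k$. For (ii), take $k=\kappa$ and use $L=O(M^3\log M)$.
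\end{proof}

The assumption of (ii) with $\alpha<1$ would therefore contradict the hyperclique hypothesis of~\cite{LVW18}, which states that the exponent $k$ cannot be improved in 3-uniform hypergraphs.

\section{The upper bounds}
\label{secup}

We first observe that the instances of Section~\ref{seclow} need uncertain processing times. We then prove a geometric counting lemma and derive from it an upper bound which matches Theorem~\ref{thmlow}. Finally, we show how to list the efficient vectors. Throughout, a quotient whose denominator is a zero job weight is read as $+\infty$.

\subsection{Deterministic processing times}

\begin{obs}
\label{obsdet}
If $K$ is fixed and the processing times do not depend on the scenario, then an instance of $1|prec|\max w_jT_j$ has $O(n^{2K})$ efficient vectors.
\end{obs}
\begin{proof}
For $t\ge0$, the inequality $f(\pi)\le t$ says that each job $j$ meets the deadline $\min_i(d_j(S_i)+t_i/w_j(S_i))$. Build a schedule $\pi_t$ from its end, always choosing a job with the largest deadline among those with no remaining successor, and breaking ties by index. By Lemma~\ref{lemrun}, $f(\pi_t)\le t$ when $t$ is attainable. So $f(\pi_t)=t$ when $t$ is efficient. The schedule $\pi_t$ depends only on the signs of $O(n^2)$ affine functions of $t\in\mathbb{R}^K$, and these have $O(n^{2K})$ sign patterns.
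\end{proof}

\subsection{A counting lemma}

Let $\mathcal A\subseteq\mathbb{R}^K$ be closed under increasing coordinates, and let $I=I_1\times\dots\times I_K$ be a product of intervals. For a positive integer $\nu$, call $\mathcal A$ \emph{$\nu$-simple on $I$} if the following holds. For each nonempty $E\subseteq[K]$ and each $z\in I$, there is a set $O(E,z)\subseteq(\mathbb{R}\cup\{\infty\})^E$ of at most $\nu^{|E|}$ vectors such that, for all $t\in I$ which agree with $z$ outside $E$,
\[
t\notin\mathcal A\quad\Longleftrightarrow\quad\text{there is } o\in O(E,z)\text{ with } t_k<o_k\text{ for all }k\in E .
\]
In words, in each axis-parallel slice of dimension $u$, the complement of $\mathcal A$ is a union of at most $\nu^u$ orthants.

\begin{lem}
\label{lemcount}
Let $\mathcal A$ be $\nu$-simple on $I$, and let $Y\subseteq I$ be a finite set of minimal elements of $\mathcal A$. Then
\[
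|Y|\le2\cdot3^{K^2}(3K\nu)^{KH_K}.
\]
\end{lem}
\begin{proof}
For a nonempty $X\subseteq Y$, let $\lo(X)$ and $\hi(X)$ be its componentwise minimum and maximum. A number $a$ \emph{cuts} $X$ in coordinate $k$ if $\lo_k(X)<a\le\hi_k(X)$. It then also cuts every superset of $X$.

A \emph{$\lambda$-split} of $X$ in coordinate $k$ is defined as follows. Sort $X$ by this coordinate, and take as pivots the values at positions $\lceil j|X|/\lambda\rceil$, $j=1,\dots,\lambda-1$. Form one part for each pivot value and one for each open interval into which the pivots divide the line. There are at most $2\lambda-1$ parts, and each part of the second kind has at most $|X|/\lambda$ points. A given number cuts at most one part in coordinate $k$, and this part is of the second kind.

Put $\lambda_u=\lceil(3K\nu)^{1/u}\rceil$. We partition $Y$ in stages $u=K,K-1,\dots,1$. In stage $u$, for $k=1,\dots,K$ in turn, we apply a $\lambda_u$-split in coordinate $k$ to every current part. The number of final parts is at most
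\[
\prod_{u=1}^K(2\lambda_u-1)^K\le3^{K^2}(3K\nu)^{KH_K}.
\]
Choose $y\in Y$ uniformly at random. Put $X_K=Y$, and let $X_{u-1}$ be the part containing $y$ after stage $u$. It is enough to prove that $\Pr[|X_0|\ge2]\le1/2$, since then at least half of the points are alone in their final parts.

Suppose that $|X_0|\ge2$. For $0\le u\le K$ and $E\subseteq[K]$, let $t(u,E)\in I$ be the vector equal to $\lo(X_0)$ on $E$ and to $\hi(X_u)$ outside $E$. The vector $t(K,[K])=\lo(X_0)$ lies below two distinct minimal elements, so it is not in $\mathcal A$. On the other hand, $t(0,\emptyset)=\hi(X_0)$ is in $\mathcal A$. Let $u$ be the smallest index such that $t(u,E)\notin\mathcal A$ for some $E$ with $|E|\le u$. Then $1\le u\le K$. Enlarging $E$ only decreases $t(u,E)$, so we may assume that $|E|=u$. Choose $o\in O(E,\hi(X_u))$ with $\lo_k(X_0)<o_k$ for all $k\in E$.

For $0\le h<u$, let
\[
E_h=\{k\in E:\ o_k\le\hi_k(X_h)\}.
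\]
These sets increase with $h$, and $o_k$ cuts $X_h$ in coordinate $k$ whenever $k\in E_h$. The vector $t(h,E_h)$ is strictly below $o$ on all of $E$, and it is at most $\hi(X_u)$ outside $E$. Hence it is not in $\mathcal A$, and the minimality of $u$ gives $|E_h|\ge h+1$. We can therefore order $E$ as $k_1,\dots,k_u$ with $k_h\in E_{h-1}$ for all $h\in[u]$. Then
\begin{equation}
\label{eqcuts}
o_{k_j}\text{ cuts }X_{h-1}\text{ in coordinate }k_j\qquad\text{for all }1\le j\le h\le u .
\end{equation}

It remains to bound the probability that such objects exist. Fix $u$ and condition on all stages before stage $u$. This fixes $X_u$, and leaves at most $K^u\nu^u$ choices of $k_1,\dots,k_u$ and $o$. Fix one of them. Before any split, $y$ is uniformly distributed in its current part. So, at the split of stage $h$ in coordinate $k_j$, it enters a part cut by $o_{k_j}$ with conditional probability at most $1/\lambda_h$. Condition~(\ref{eqcuts}) requires this to happen at $h$ splits of stage $h$, for every $h\le u$. Its probability is thus at most
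\[
\prod_{h=1}^u\lambda_h^{-h}\le(3K\nu)^{-u}.
\]
Summing over all choices and all $u$ gives $\Pr[|X_0|\ge2]\le\sum_{u\ge1}3^{-u}=1/2$.
\end{proof}

\subsection{Uncertain processing times}

For the sake of the algorithm, we prove the bound for slightly perturbed costs. Put
\[
\hat F_{ij}(D)=F_{ij}(D)+\sum_{l\in D}2^{-l},
\]
and define $\hat f$ by~(\ref{eqcost}) with $\hat F$ in place of $F$. Each $\hat F_{ij}$ is nondecreasing, and the fractional part of $\hat F_{ij}(D)$ determines $D$. Also $f(\pi)=\lfloor\hat f(\pi)\rfloor$ componentwise.

If $f(\pi)$ is efficient and $\hat f(\pi')\le\hat f(\pi)$, then $f(\pi')=f(\pi)$. So every efficient vector of $f$ is the integer part of an efficient vector of $\hat f$. In the remaining lemmas and proofs of this section, the words attainable, removable and blocking refer to $\hat F$.

\begin{lem}
\label{lemslice}
The set $[0,\infty)^K$ can be partitioned into at most $(2n^2)^K$ products of intervals, on each of which the set of attainable vectors is $(2n+2)$-simple. For unit job weights one product suffices.
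\end{lem}
\begin{proof}
Fix $i$ and consider the sets
\[
A_i(D,t_i)=\{j\in J:\ \hat F_{ij}(D)\le t_i\}.
\]
Such a set equals $\{j:F_{ij}(D)\le s\}$ for $s=\lfloor t_i\rfloor$ or $s=\lfloor t_i\rfloor-1$. If $s<0$, it is empty. Otherwise it consists of the jobs with $d_j(S_i)+s/w_j(S_i)\ge p(D,S_i)$. In both cases it is an initial segment of the jobs sorted by nonincreasing $d_j(S_i)+s/w_j(S_i)$.

As $s$ grows, the result of comparing two jobs changes at most twice. Hence the $t_i$-axis splits into at most $4\binom n2+1\le2n^2$ intervals, on each of which the orders for both values of $s$ are constant. For unit weights these orders never change. When $t_i$ stays in one interval and $D$ is arbitrary, there are at most $2n+2$ different sets $A_i(D,t_i)$.

Let $I$ be a product of such intervals, and fix $E$ and $z\in I$. Let $t\in I$ be unattainable and agree with $z$ outside $E$. Let $D\ne\emptyset$ be the final set of a run at $t$, and put $A_i=A_i(D,t_i)$ for $i\in E$.

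We claim that $z$ and the sets $A_i$ determine $D$. Consider the monotone rule which allows the deletion of $j$ from $D'$ when $j$ has no successor in $D'$, $j\in A_i$ for all $i\in E$, and $\hat F_{ij}(D')\le z_i$ for all $i\notin E$. Every deletion in our run is made from a superset of $D$, so it is also allowed by this rule. At $D$ the two rules coincide. Thus $D$ is the final set of a run of the new rule, and Lemma~\ref{lemrun} proves the claim.

Put $o_i=\min\{\hat F_{ij}(D):j\notin A_i\}$ for $i\in E$, with $\min\emptyset=\infty$. Then $t_i<o_i$ for all $i\in E$. If $t'$ agrees with $z$ outside $E$ and is strictly below $o$ on $E$, then $A_i(D,t'_i)\subseteq A_i$ for all $i\in E$. So $D$ is blocking at $t'$, and $t'$ is unattainable. By the claim, at most $(2n+2)^{|E|}$ vectors $o$ arise in this way, and we take them as $O(E,z)$.
\end{proof}

\begin{thm}
\label{thmup}
For fixed $K$, an instance of $1|prec|\max w_jT_j$ has $O(n^{K(H_K+2)})$ efficient vectors, and an instance of $1|prec|T_{\max}$ has $O(n^{KH_K})$ efficient vectors. The same bounds hold for $\hat f$.
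\end{thm}
\begin{proof}
Apply Lemma~\ref{lemcount} to the efficient vectors of $\hat f$ in each product given by Lemma~\ref{lemslice}, and then take integer parts.
\end{proof}

Together with Theorem~\ref{thmlow}, this answers our question.

\begin{cor}
Both $\liminf_{n\to\infty}\frac{\ln\Phi(n,K)}{\ln n}$ and $\limsup_{n\to\infty}\frac{\ln\Phi(n,K)}{\ln n}$ are $(1+o(1))K\ln K$ as $K\to\infty$.
\end{cor}

\subsection{Listing the efficient vectors}

Let $Y_m$ be the set of efficient vectors of $\hat f$ when only the first $m$ scenarios are considered. For $y\in\mathbb{R}^m$, let $\bar y$ consist of its first $m-1$ coordinates. For $y\in Y_m$, let $D(y)$ be the set encoded by the fractional part of $y_m$. For $j\in D(y)$ define $z(y,j)\in\mathbb{R}^{m-1}$ by
\[
z(y,j)_i=\max\{y_i,\hat F_{ij}(D(y))\},\qquad i<m .
\]

\begin{lem}
\label{lempivot}
Let $m\ge2$ and $y\in Y_m$. Then $\bar y\in Y_{m-1}$, or $\bar y=z(y',j)$ for some $y'\in Y_m$ with $y'_m>y_m$ and some $j\in D(y')$.
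\end{lem}
\begin{proof}
Suppose that $\bar y\notin Y_{m-1}$. Then there is $y'\in Y_m$ with $\bar y'\le\bar y$ and $\bar y'\ne\bar y$. Choose one with the smallest $y'_m$. Since $y$ is efficient, $y'_m>y_m$. Choose $\theta\in[y_m,y'_m)$ such that no value $\hat F_{mj}(D)$ lies strictly between $\theta$ and $y'_m$.

No set is blocking at $y'$. Hence a set $D$ which is blocking at $(\bar y',\theta)$ satisfies $\hat F_{mj}(D)=y'_m$ for some $j$, and so $D=D(y')$. Since $y$ is attainable, some job $j$ is removable from $D(y')$ at $y$. Put $z=z(y',j)$, so that $\bar y'\le z\le\bar y$. This job is removable from $D(y')$ at $(z,\theta)$, and no other set can be blocking at $(z,\theta)$.

Thus $(z,\theta)$ is attainable, and $y''\le(z,\theta)$ for some $y''\in Y_m$. As $y''_m<y'_m$, the choice of $y'$ forces $\bar y''=\bar y$. Consequently $z=\bar y$.
\end{proof}

We also need to minimize the cost under one scenario $i$, subject to upper bounds on the costs under some other scenarios. As in the modification of Lawler's algorithm in~\cite{KZ14}, we perform a run for the given bounds and always delete a removable job with the smallest $\hat F_{ij}(D)$. If the optimal value is $\theta$, then no set is blocking after the bound $\theta$ is added for scenario $i$. So each chosen job has $\hat F_{ij}(D)\le\theta$, and the schedule is optimal. If the bounds are infeasible, the run stops early. With $m$ calls of this procedure, one for each coordinate, we can also check whether a given cost vector belongs to $Y_m$.

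\begin{algorithm}
\begin{algorithmic}[1]
\STATE Compute the single element of $Y_1$ and a schedule attaining it
\FOR{$m:=2$ \textbf{to} $K$}
\STATE $\mathcal Q:=Y_{m-1}$; \ $Y_m:=\emptyset$
\WHILE{$\mathcal Q\ne\emptyset$}
\STATE Remove a vector $z$ from $\mathcal Q$
\STATE Find $\pi$ minimizing $\hat f(\pi,S_m)$ subject to $\hat f(\pi,S_i)\le z_i$ for $i<m$
\IF{$\pi$ exists, and $y=(\hat f(\pi,S_i))_{i\le m}$ is efficient and not yet in $Y_m$}
\STATE Insert $y$ into $Y_m$ and record $\pi$
\STATE Insert $z(y,j)$ into $\mathcal Q$ for each $j\in D(y)$
\ENDIF
\ENDWHILE
\ENDFOR
\STATE \textbf{return} the schedules recorded for $Y_K$
\end{algorithmic}
\caption{Listing the efficient vectors of $\hat f$.}
\label{alg}
\end{algorithm}

\begin{thm}
\label{thmalg}
For fixed $K$, all efficient vectors of an instance of $1|prec|\max w_jT_j$ of length $L$, each with a schedule attaining it, can be listed in $O(n^{K(H_K+2)}L^c)$ time, where $c$ is an absolute constant. \textsc{Min-Owa}~$1|prec|\max w_jT_j$ is solvable within the same bound.
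\end{thm}
\begin{proof}
Let $y\in Y_m$. If $\bar y$ enters $\mathcal Q$, then the schedule found for it has a cost vector at most $y$, and hence equal to $y$. By Lemma~\ref{lempivot} and induction on decreasing $y_m$, Algorithm~\ref{alg} finds all of $Y_m$.

At most $|Y_{m-1}|+n|Y_m|$ vectors enter $\mathcal Q$ in iteration $m$. Each is processed in time polynomial in $L$ if $Y_m$ is kept in a search tree. Theorem~\ref{thmup}, applied to each $m\le K$, bounds the total time.

The returned schedules attain all efficient vectors of $f$. We discard duplicates and those which fail the efficiency check for $f$. Since the OWA criterion is nondecreasing in each cost, the best remaining schedule is optimal.
\end{proof}

In terms of the input length, the running time is $L^{K\ln K+O(K)}$. By Corollary~\ref{corhard}, the leading constant of this exponent cannot be lowered for positive OWA weights without a corresponding improvement for cliques in 3-uniform hypergraphs.

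\section{Conclusion and open problems}

For a fixed number $K$ of scenarios, the worst-case number of efficient vectors for the maximum weighted tardiness cost is polynomial in $n$, with exponent $(1+o(1))K\ln K$. Job weights and precedence constraints do not affect the leading term, while uncertain processing times are responsible for the factor $\ln K$. Listing these vectors has the same asymptotic exponent. For minimizing the OWA criterion with positive weights, a matching lower bound holds relative to the hyperclique problem.

Some questions remain. Our bounds on the exponent differ by $O(K\ln K/\ln\ln K)$, and we do not know whether the exponent is $K\ln K+O(K)$. The construction gives little for small $K$, where exact exponents would be of interest. Finally, the reduction requires all OWA weights to be positive, whereas the minmax problem takes only $O(Kn^2)$ time~\cite{KZ14}. It would be natural to determine how the exponent depends on the positions of the zero weights.

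\begin{thebibliography}{99}

\bibitem{AC08}
M.~A. Aloulou and F.~Della Croce.
\newblock Complexity of single machine scheduling problems under scenario-based uncertainty.
\newblock {\em Operations Research Letters}, 36:338--342, 2008.

\bibitem{BE75}
J.~L. Bentley.
\newblock Multidimensional binary search trees used for associative searching.
\newblock {\em Communications of the ACM}, 18:509--517, 1975.

\bibitem{DF95}
R.~G. Downey and M.~R. Fellows.
\newblock Fixed-parameter tractability and completeness II: On completeness for W[1].
\newblock {\em Theoretical Computer Science}, 141:109--131, 1995.

\bibitem{HO91}
J.~A. Hoogeveen.
\newblock Single-machine scheduling to minimize a function of $K$ maximum cost criteria.
\newblock Technical report, CWI, Amsterdam, 1991.

\bibitem{HO96}
J.~A. Hoogeveen.
\newblock Single-machine scheduling to minimize a function of two or three maximum cost criteria.
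\newblock {\em Journal of Algorithms}, 21:415--433, 1996.

\bibitem{IKOS04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
\newblock Batch codes and their applications.
\newblock In {\em STOC}, pages 262--271, 2004.

\bibitem{KRSV08}
H.~Kaplan, N.~Rubin, M.~Sharir, and E.~Verbin.
\newblock Efficient colored orthogonal range counting.
\newblock {\em SIAM Journal on Computing}, 38:982--1011, 2008.

\bibitem{KZ14}
A.~Kasperski and P.~Zieli\'nski.
\newblock Single machine scheduling problems with uncertain parameters and the OWA criterion.
\newblock arXiv:1405.5371, 2014.

\bibitem{KZ17}
A.~Kasperski and P.~Zieli\'nski.
\newblock Risk averse single machine scheduling -- complexity and approximation.
\newblock arXiv:1712.03371, 2017.

\bibitem{KLV15}
K.~Klamroth, R.~Lacour, and D.~Vanderpooten.
\newblock On the representation of the search region in multi-objective optimization.
\newblock {\em European Journal of Operational Research}, 245:767--778, 2015.

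\bibitem{LA73}
E.~L. Lawler.
\newblock Optimal sequencing of a single machine subject to precedence constraints.
\newblock {\em Management Science}, 19:544--546, 1973.

\bibitem{LVW18}
A.~Lincoln, V.~Vassilevska Williams, and R.~Williams.
\newblock Tight hardness for shortest cycles and paths in sparse graphs.
\newblock In {\em SODA}, pages 1236--1252, 2018.

\bibitem{RO97}
A.~Rosenbloom.
\newblock Monotone real circuits are more powerful than monotone Boolean circuits.
\newblock {\em Information Processing Letters}, 61:161--164, 1997.

\bibitem{VA86}
L.~G. Valiant.
\newblock Negation is powerless for Boolean slice functions.
\newblock {\em SIAM Journal on Computing}, 15:531--535, 1986.

\bibitem{YA88}
R.~R. Yager.
\newblock On ordered weighted averaging aggregation operators in multi-criteria decision making.
\newblock {\em IEEE Transactions on Systems, Man and Cybernetics}, 18:183--190, 1988.

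\end{thebibliography}

\end{document}
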